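# Closure by homogenization of parabolic Dirichlet problems with a limited amount of conductor and applications to optimal design

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear parabolic Dirichlet problems in dimension $N\ge2$ whose conductivities are symmetric, depend on space and time, and are uniformly bounded from below. The usual upper bound is replaced by a bound on the integral of the trace. The shape is either an arbitrary open subset of a bounded domain, or a fixed bounded domain which is convex or $C^1$. For any finite number of sources, we prove that the limits of the solutions are exactly the functions satisfying an explicit family of entropy inequalities. Without the integral bound, we characterize the strong $L^2$ limits in the same way. The limit problems can be nonlocal and nonsymmetric, even in the plane. As an application, we obtain the exact relaxation of optimal design problems with a limited amount of conductor, including the quadratic tracking of the gradient.

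## 1. Introduction

Our aim is to determine which evolutions of the temperature can be produced by choosing the material and the shape of a conductor. Given a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$, and $T,\alpha>0$, we consider

$$
\begin{cases}\partial_ty_n-\operatorname{div}\big((\alpha I+B_n(x,t))\nabla y_n\big)=f&\text{in }\omega_n\times(0,T),\\ y_n=0&\text{on }(\omega_n\times\{0\})\cup(\partial\omega_n\times(0,T)),\end{cases}\tag{1.1}
$$

where $\omega_n\subset\Omega$ is open. The symmetric nonnegative matrix $B_n$ represents the conductor added to a background material.

If $B_n$ is uniformly bounded, Calvo-Jurado and Casado-Díaz showed (see [7], and [9] for elliptic equations) that the limit problems have the form

$$\partial_ty-\operatorname{div}(A\nabla y)+Fy\mu=f.\tag{1.2}$$

In [7] they also reduce the relaxation of optimal design problems to finding the closure by homogenization of the admissible set. Two difficulties are pointed out there. This closure is seldom known, and the relaxation result does not cover the tracking of $\nabla y$.

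We solve both problems when it is the amount of conductor, rather than its quality, which is limited:

$$\int_0^T\!\!\int_\Omega\operatorname{tr}B_n\,dx\,dt\le M.\tag{1.3}$$

This type of constraint is classical for the stationary compliance (see, e.g., [4,6]). We show that $y$ is a limit of solutions of (1.1), (1.3) if and only if

$$\frac d{dt}\int_\Omega\Phi(x,y)\,dx\le\langle f+\alpha\Delta y,\nabla_v\Phi(x,y)\rangle+\sigma'(t)\tag{1.4}$$

for some nondecreasing $\sigma:[0,T]\to[0,M]$. Here $\Phi(x,v)$ ranges over the functions such that $(x,v)\mapsto(x,\nabla_v\Phi)$ is locally monotone, subject to a regularity condition and a Dirichlet condition. The state can have any number of components, so the result also characterizes the limit solution operators. For $M=\infty$ it characterizes the strong $L^2$ limits, and $\Phi$ ranges over convex functions of $v$ alone.

The closest results known to us concern coefficients independent of time. In that case the limits are symmetric Dirichlet forms [14], and thin fibers create nonlocal terms in dimension three (see, e.g., [2]). Camar-Eddine and Seppecher [8] proved that for $N\ge3$ every Dirichlet form is a limit of diffusion energies. For $N=2$, Briane and Casado-Díaz [5] proved that equicoercive sequences create no nonlocal term. We will see that, when the coefficients depend on time, both the symmetry and the planar obstruction disappear. For $M=\infty$, every perturbation of the heat operator which is bounded from $H^1_0$ to $H^{-1}$ and sub-Markovian together with its adjoint is a limit of (1.1).

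Several ideas in the proof have antecedents. We use thin conducting wires, as in [2,8], but we switch them on one at a time. Entropies are obtained from the Hahn–Banach theorem, as in Strassen [16] and Feinberg and Lavine [10]. An auxiliary system is made negligible by using it many times, as in the cancellation law of Lieb and Yngvason [13]. The step-by-step tracking of the target is in the spirit of [12]. That pairwise averaging can imitate a rearrangement was shown by Kolmes and Fisch [11]. The main new step is Proposition 3.4, which controls at once the distance to the target and the exact amount of conductor.

## 2. Notations

The set $\Omega\subset\mathbb R^N$, $N\ge2$, is bounded, open and connected, and $Q=\Omega\times(0,T)$. The class $\mathcal O$ of shapes and the set $\Gamma$ are given by one of the following cases.

- **(S1)** $\mathcal O$ consists of all open subsets of $\Omega$, and $\Gamma=\overline\Omega$.
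- **(S2)** $\mathcal O=\{\Omega\}$, $\Gamma=\partial\Omega$, and $\Omega$ is convex or of class $C^1$.

For $m\ge1$ we set $H=L^2(\Omega)^m$, with norm $\|\cdot\|$, and $V=H^1_0(\Omega)^m$. Scalar operators act componentwise, and functions on $\omega\subset\Omega$ are extended by zero. The elements of $Y=L^2(0,T;V)\times H$ are denoted by $y$, the second component being written $y(T)$.

**Definition 2.1.** A *design* is a pair $(\omega,B)$, with $\omega\in\mathcal O$ and $B\in L^\infty(Q)^{N\times N}$ symmetric and nonnegative. For $0<M\le\infty$, $\mathcal E_M$ is the set of designs with $\int_Q\operatorname{tr}B\le M$. The *state* of a design, for $f\in L^2(0,T;V')$, is the corresponding solution of (1.1).

Every state satisfies, with $C$ depending only on $\alpha$,

$$\sup_t\|y(t)\|^2+\int_Q(\alpha I+B)\nabla y:\nabla y\le C\|f\|^2_{L^2(0,T;V')}.\tag{2.5}$$

**Definition 2.2.** For $\kappa\ge0$, a *$\kappa$-entropy* is a function $\Phi:\Omega\times\mathbb R^m\to\mathbb R$, of class $C^1$ in $v$, with $\Phi(x,0)=0$, whose gradient $\phi=\nabla_v\Phi$ has the following properties. It is locally Lipschitz with bounded derivatives, $|\phi(x,0)|\le C\operatorname{dist}(x,\Gamma)$ for some $C$, and

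$$\big(\phi(x,v)-\phi(x',v')\big)\cdot(v-v')\ge-\kappa|x-x'|^2\quad\text{whenever }[x,x']\subset\Omega.\tag{2.6}$$

We abbreviate $\Phi(u)=\Phi(\cdot,u(\cdot))$ and $\phi(u)=\phi(\cdot,u(\cdot))$.

**Remark 2.3.** Condition (2.6) is equivalent to $\nu\cdot D\phi(\xi,\nu)\ge-\kappa|\xi|^2$ a.e., for all $(\xi,\nu)\in\mathbb R^N\times\mathbb R^m$. It implies that $\Phi$ is convex in $v$. If $\phi$ is $L$-Lipschitz in $v$, taking $v'=v+e$ and optimizing in $e$ gives

$$|\phi(x,v)-\phi(x',v)|\le2\sqrt{\kappa L}\,|x-x'|\quad\text{whenever }[x,x']\subset\Omega.\tag{2.7}$$

So the $0$-entropies are the convex functions of $v$ with Lipschitz gradient such that $\Phi(0)=0$ and $\phi(0)=0$.

If $\omega\in\mathcal O$ and $u\in H^1_0(\omega)^m$, then $\phi(u)\in H^1_0(\omega)^m$ and, a.e.,

$$\partial_\xi u\cdot\partial_\xi\phi(u)\ge-\kappa|\xi|^2\ \ \forall\xi,\qquad\text{hence}\quad B\nabla u:\nabla\phi(u)\ge-\kappa\operatorname{tr}B.\tag{2.8}$$

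For smooth $u$ this follows by taking difference quotients in (2.6). The general case follows by density, since $u\mapsto\phi(u)$ is continuous from $V$ strong to $V$ weak.

**Definition 2.4.** For $M<\infty$, $\mathcal S_M(f)$ is the set of $y\in Y$ with the following property. There exist a representative of $y$, with $y(0)=0$ and the prescribed value $y(T)$, a set $\mathcal T\subset[0,T]$ of full measure containing $0$ and $T$, and a nondecreasing $\sigma:[0,T]\to[0,M]$, such that

$$\int_\Omega\Phi(y(t))-\int_\Omega\Phi(y(s))\le\int_s^t\langle f+\alpha\Delta y,\phi(y)\rangle\,dr+\kappa\big(\sigma(t)-\sigma(s)\big)\tag{2.9}$$

for all $s<t$ in $\mathcal T$, all $\kappa\ge0$ and all $\kappa$-entropies. The set $\mathcal S_\infty(f)$ is defined in the same way, using only $\kappa=0$.

Besides the strong convergence in $Y$, we use the convergence

$$y_n\rightharpoonup y\ \text{ in }Y,\qquad y_n\to y\ \text{ in }L^2(Q)^m.\tag{2.10}$$

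## 3. Homogenization results

Our main result is the following.

**Theorem 3.1.** *Assume (S1) or (S2), and let $m\ge1$, $f\in L^2(0,T;V')$ and $0<M\le\infty$.*

*(i) Every limit, in the sense (2.10), of states of designs in $\mathcal E_M$ belongs to $\mathcal S_M(f)$. If $M<\infty$, every sequence of such states has a subsequence converging in this sense.*

*(ii) Every $y\in\mathcal S_M(f)$ is the strong limit in $Y$ of states of designs in $\mathcal E_M$.*

**Proof of (i).** Taking $\phi(y_n)$ as test function and using (2.8), we see that $y_n$ satisfies (2.9) for all $s<t$, with $\sigma_n(t)=\int_0^t\int_\Omega\operatorname{tr}B_n$.

*Compactness.* Assume $M<\infty$. Set $\Theta_0(s)=\int_0^s\min\{|r|,1\}\,dr$. For $\zeta\in C_c^\infty(\Omega)$ with $|\zeta|\le1/2$, the function

$$\Phi(x,v)=\tfrac12|v|^2+\zeta(x)\Theta_0(v_j)\tag{3.11}$$

is a $\kappa$-entropy with $\kappa=\frac12\|\nabla\zeta\|_\infty^2$. The functions $t\mapsto\int\Phi(y_n)$ are uniformly bounded, and their derivatives are bounded from above by a bounded sequence of $L^1(0,T)$. Hence they are bounded in $BV(0,T)$.

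Subtracting the case $\zeta=0$, we find that $\int\zeta\,\Theta_0(y_{n,j})\,dx$ is relatively compact in $L^2(0,T)$. By linearity and density, this holds for every $\zeta\in L^2(\Omega)$. Since $\Theta_0(y_{n,j})$ is bounded in $L^2(0,T;H^1_0(\Omega))$, an expansion in Dirichlet eigenfunctions shows that it is relatively compact in $L^2(Q)$. As $\Theta_0$ is a homeomorphism of $\mathbb R$, a subsequence of $y_n$ converges a.e. By (2.5), $y_n$ is bounded in $Y$ and in $L^{2+4/N}(Q)^m$, and (2.10) follows for a subsequence.

*Passage to the limit.* Assume (2.10). Extracting a subsequence, we have $y_n(t)\to y(t)$ in $H$ for a.e. $t$. Let $\mathcal T$ consist of these times, $0$ and $T$. If $M<\infty$, Helly's theorem allows us to assume that $\sigma_n\to\sigma$ pointwise.

Call an entropy *regular* if $\nabla\phi(u)=X(x,u)\nabla u+G(x,u)$ for all $u\in V$, where $X,G$ are bounded Carathéodory functions and $X$ is symmetric and nonnegative. For these entropies (2.9) passes to the limit. Indeed, in $L^2(Q)$ we have

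$$X^{1/2}(x,y_n)\nabla y_n\rightharpoonup X^{1/2}(x,y)\nabla y,\qquad G(x,y_n)\to G(x,y),$$

and at $t=T$ we use the convexity of $\Phi$.

It remains to approximate a general $\phi$, locally uniformly and with uniformly bounded derivatives, by gradients $\phi_\eta$ of regular $\kappa_\eta$-entropies, where $\kappa_\eta\to\kappa$, and $\kappa_\eta=0$ if $\kappa=0$. Then $\phi_\eta(y)\rightharpoonup\phi(y)$ in $L^2(0,T;V)$, and (2.9) follows for $\phi$.

If $\kappa=0$, we mollify $\phi$ and subtract the value at $0$. Otherwise, let $\varrho=\operatorname{dist}(\cdot,\partial\Omega)$, let $\rho$ denote standard mollifiers supported in the unit balls, and set, for $0<\eta<1/2$,

$$\phi_{\eta,\varepsilon}(x,v)=\iint\phi\big(x+\eta\varrho(x)a,\ v+\varepsilon\varrho(x)b\big)\rho(a)\rho(b)\,da\,db,$$

$$h_\eta=\phi_{\eta,\eta^2}(\cdot,0)-\phi_{\eta,0}(\cdot,0),\qquad\phi_\eta(x,v)=\phi_{\eta,\eta^2}(x,v)-h_\eta(x)+\eta v.$$

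The value $h_\eta(x)$ is the average in $x'$, with a smooth kernel of radius $\eta\varrho(x)$, of a function of $(x,x')$ which is bounded by $C\eta^2\varrho(x)$ and whose $x$-gradient is bounded by $C\eta^2$. Thus $|\nabla h_\eta|\le C\eta$. Since $|\nabla\varrho|\le1$, we get

$$\nu\cdot D\phi_\eta(\xi,\nu)\ge-(\kappa+C\eta)|\xi|^2-C\eta|\xi||\nu|+\eta|\nu|^2\ge-(\kappa+C'\eta)|\xi|^2.$$

Moreover, $\phi_\eta$ is a gradient in $v$, and $|\phi_\eta(x,0)|=|\phi_{\eta,0}(x,0)|\le C\operatorname{dist}(x,\Gamma)$. The corresponding entropy is regular, because $\phi_{\eta,\eta^2}$ is a smooth function of $(x,v,\varrho(x))$. $\square$

The proof of (ii) requires three preliminary results. Until it is completed, we fix $\kappa=1$ if $M<\infty$, and $\kappa=0$ if $M=\infty$.

For $B\in L^\infty(\Omega)^{N\times N}$ symmetric and uniformly positive, let $U_B$ be the time-one operator of $\partial_sw=\operatorname{div}(B\nabla w)$, with Dirichlet condition on $\partial\Omega$. It is a contraction in every $L^p(\Omega)$. We call *elementary* the following pairs, formed by an operator and a price:

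- $(U_B,\ \kappa\int_\Omega\operatorname{tr}B)$;
- in case (S1) only, (multiplication by $1_{\Omega\setminus E}$, $0$), with $E\subset\Omega$ open.

Pairs are multiplied by composing the operators and adding the prices. We denote by $\mathcal R$ the set of $(P,c)$ for which there are finite products $(P_n,c_n)$ of elementary pairs with $P_n\to P$ strongly in $L^2(\Omega)$ and $\limsup c_n\le c$. Since all the operators are contractions, $\mathcal R$ is stable under products and under such limits.

**Lemma 3.2.** *Let $E\subset\Omega$ be open and $s>0$.*

*(i) Assume $E\cap(E+h)=\emptyset$ and $[x,x+h]\subset\Omega$ for all $x\in E$. Let $P$ leave $u$ unchanged outside $E\cup(E+h)$ and, for $x\in E$, preserve $u(x)+u(x+h)$ and multiply $u(x)-u(x+h)$ by $e^{-2s}$. Then $(P,\kappa s|h|^2|E|)\in\mathcal R$.*

*(ii) In case (S2), let $P$ multiply $u$ by $e^{-s}$ in $E$ and leave it unchanged elsewhere. Then $(P,\kappa s|E|\sup_E\operatorname{dist}(\cdot,\Gamma)^2)\in\mathcal R$.*

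**Proof.** Let $B$ be bounded, symmetric and nonnegative. If $w\in H^1_0(\Omega)$ satisfies $-\operatorname{div}(B\nabla w)=\lambda w+F$, with $\lambda\ge0$ and $F\in L^2(\Omega)$, then

$$\limsup_{\eta\to0}\|U_{B+\eta I}w-e^{-\lambda}w\|_{L^1}\le\|F\|_{L^1}.\tag{3.12}$$

Indeed, $e^{-\lambda t}w$ solves the equation with matrix $B+\eta I$ and source $e^{-\lambda t}(F-\eta\Delta w)$. By the energy estimate, the last term contributes at most $\sqrt\eta\,\|\nabla w\|$ in $L^2$. If $B$ vanishes outside an open set $G$ with $|\partial G|=0$, the same estimate and density give

$$U_{B+\eta I}w\to w\ \text{ in }L^2(\Omega)\quad\text{for every }w\in L^2(\Omega)\text{ vanishing in }G.\tag{3.13}$$

*One wire.* Fix a point of $E$ and take it as the origin of orthonormal coordinates $x=(x_1,x')$.

In (i), we arrange that $h=\ell e_1$ with $\ell>0$, and set $\lambda=2$, $g=\ell+r/2$ and $\psi=1-2x_1/\ell$, where $r>0$ is small.

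In (ii), we arrange that $\ell e_1$, $\ell>0$, is a nearest point of $\partial\Omega$. By (S2), near this point $\Omega=\{x_1<g(x')\}$, with $g$ Lipschitz. We set $\lambda=1$ and

$$\psi=1-\frac{x_1}\ell\ \text{ for }x_1\le\frac\ell2,\qquad\psi=\frac{g(x')-x_1}{2g(x')-\ell}\ \text{ for }x_1\ge\frac\ell2.$$

Let $K_r=(-r/2,r/2)^N$ and $q(x_1)=\min\{x_1+r/2,\,r\}$. Let $a(x_1)$ equal $1$ for $x_1\le r/2$, equal $r^2$ for $x_1\ge r/2+r^{3/2}$, and be affine in between. In (i), we use these formulas for $x_1\le\ell/2$ and reflect $a$ and $q$ evenly about $\ell/2$. Define

$$G=\Big\{-\frac r2<x_1<g,\ \ |x'|_\infty<\frac r2a(x_1)\Big\},\qquad W=q\,a^{1-N}\Big(1,\frac{a'}ax'\Big)1_G.$$

For small $r$ we have $G\subset\Omega$. The field $W$ is tangent to the lateral boundary of $G$, and a direct computation gives, in $\mathcal D'(\Omega)$,

$$\operatorname{div}W=1_{K_r}-1_{K_r+h}\ \text{ in (i)},\qquad\operatorname{div}W=1_{K_r}\ \text{ in (ii)}.$$

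The part of $G$ outside these cubes has measure $O(r^{N+1/2}+r^{3(N-1)})$, which is $o(r^N)$ because $N\ge2$. Since $r^2\int|a'|^2=O(r^{1/2})$, we also have $\int_G|W|^2/W_1=(\ell+o(1))r^N$.

In $G$ we have $-W\cdot\nabla\psi=(\lambda/\ell+o(1))W_1$. Hence

$$B=s\lambda\,\frac{W\otimes W}{-W\cdot\nabla\psi}\,1_G$$

is bounded and nonnegative, and $\int\operatorname{tr}B=(s\ell^2+o(1))r^N$.

Take a smooth $\zeta$ with $0\le\zeta\le1$ and $\zeta=1$ in $G$, supported so close to $G$ that $|\operatorname{supp}\zeta\setminus G|=o(r^N)$ and $\zeta\psi\in H^1_0(\Omega)$. Then

$$-\operatorname{div}(B\nabla(\zeta\psi))=s\lambda\operatorname{div}W=s\lambda\,\zeta\psi+F,\qquad\|F\|_{L^1}=o(r^N).$$

In (i) we can also assume $\zeta\in H^1_0(\Omega)$, and we have $B\nabla\zeta=0$.

Let $P_r$ be the operator of the statement with $K_r$ in place of $E$. Let $u$ satisfy $|u|\le1$ and be $1$-Lipschitz on $K_r$, and also on $K_r+h$ in (i). Up to errors $o(r^N)$ in $L^1$,

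$$u=a_0\zeta+a_1\zeta\psi+u1_{\Omega\setminus G},\qquad P_ru=a_0\zeta+e^{-s\lambda}a_1\zeta\psi+u1_{\Omega\setminus G},$$

with constants $|a_0|,|a_1|\le1$, and $a_0=0$ in (ii). By (3.12) and (3.13), uniformly for such $u$,

$$\limsup_{\eta\to0}\|U_{B+\eta I}u-P_ru\|_{L^1}=o(r^N).$$

*Many wires.* Given $\varepsilon>0$, Vitali's theorem provides disjoint cubes $K^1,\dots,K^p\subset E$ as above, which cover $E$ up to measure $\varepsilon$. We can choose them so that the last error, and the error in $\int\operatorname{tr}B$, are at most $\varepsilon|K^k|$. Denote the corresponding operators by $U^k_\eta$ and $P^k$.

Let $|u|\le1$ and $|\nabla u|\le1$. The function $P^{k-1}\cdots P^1u$ is bounded by $1$ and equals $u$ where $P^k$ acts. A telescoping sum and the $L^1$ contraction property give

$$\limsup_{\eta\to0}\|U^p_\eta\cdots U^1_\eta u-Pu\|_{L^1}\le\varepsilon|E|+4\varepsilon.$$

Both functions are bounded by $1$, so they are also close in $L^2$. The functions $u$ considered span a dense subspace of $L^2(\Omega)$. As $\eta\to0$, the total price exceeds the stated one by at most $\varepsilon|E|$. This proves the lemma. $\square$

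The next result shows that the operators of $\mathcal R$ can be applied instantaneously, with a shape independent of time.

**Lemma 3.3.** *Let $0=t_0<\dots<t_l=T$ and $(P_k,c_k)\in\mathcal R$. Define $u\in Y$ by*

$$u(0)=0,\qquad\partial_tu-\alpha\Delta u=f\ \text{ in }\Omega\times(t_{k-1},t_k),\qquad u(t_k)=P_ku(t_k^-).\tag{3.14}$$

*Then $u$ is the strong limit in $Y$ of the states of designs $(\omega_n,B_n)$ with $\limsup\kappa\int_Q\operatorname{tr}B_n\le\sum c_k$.*

**Proof.** Since $u$ depends continuously on the $P_k$, we may assume that they are finite products of elementary operators.

Suppose first that all the factors are of the form $U_B$. We use the matrices $B/\eta$ on consecutive intervals of length $\eta$ ending at $t_k$, and the zero matrix at all other times. On such an interval, the contribution of $f$ tends to zero by (2.5). The homogeneous part evolves by $U_{B+\alpha\eta I}$, which converges strongly to $U_B$. The space-time integral of its squared gradient is $O(\eta)$, because $B$ is uniformly positive. This proves the result in this case, and the argument is valid with $\Omega$ replaced by any open subset.

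In case (S1) we must also produce the factors $1_{\Omega\setminus E}$. Given $r>0$, replace each $E$ by a finite union $E'\subset E$ of disjoint balls $D_j$, with centers $z_j$ and radii $r_j\le r$, such that $|E\setminus E'|<r$. Let $\omega_\varepsilon$ be obtained from $\Omega$ by removing the closed balls of radius $\varepsilon$ around all the centers, for all these factors. Put

$$b=\frac1r\sum_jr_j^{N+1}|x-z_j|^{1-N}1_{D_j\cap\omega_\varepsilon}.$$

Then $b$ is bounded and $\int b\le Nr|\Omega|$. Integration along the rays issuing from $z_j$ gives

$$\int_{E'}w^2\le r\int b|\nabla w|^2,\qquad\forall w\in H^1_0(\omega_\varepsilon).$$

Let $U(s)$ be the semigroup with matrix $(b+\eta)I$ in $\omega_\varepsilon$. If $w$ vanishes outside $E'$, self-adjointness and the energy estimate yield

$$\|U(1)w\|^2\le\int_0^1(U(s)w,w)\,ds\le\|w\|\Big(\int_0^1\|U(s)w\|_{L^2(E')}^2ds\Big)^{1/2}\le\sqrt r\,\|w\|^2.$$

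Together with (3.13), applied in $\omega_\varepsilon$, this shows that

$$\limsup_{\eta\to0}\|U(1)w-1_{\Omega\setminus E'}w\|\le r^{1/4}\|w\|,\qquad\forall w\in L^2(\omega_\varepsilon).$$

Points have zero capacity, so the increasing union of the spaces $H^1_0(\omega_\varepsilon)$ is dense in $H^1_0(\Omega)$. By the usual Galerkin argument, the solutions of the heat equation in $\omega_\varepsilon$ converge strongly, in $L^2(V)$ and $C^0(H)$, to those in $\Omega$. The same holds for the remaining factors $U_B$.

We therefore pose (3.14) in $\omega_\varepsilon$, with $U(1)$ in place of $1_{\Omega\setminus E}$. The first part of the proof applies to this problem. Letting $\eta$, $\varepsilon$ and $r$ tend to zero, in this order, we conclude. $\square$

**Proposition 3.4.** *Let $u,z,w\in H$ and $L,\varepsilon>0$. There exist $(P,c)\in\mathcal R$ and a $\kappa$-entropy $\Phi$, with $\phi$ $L$-Lipschitz in $v$ and $|\phi(x,0)|\le3\sqrt L\operatorname{dist}(x,\Gamma)$, such that*

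$$c+\frac L2\|Pu-w\|^2\le\frac L2\|u-z\|^2+\int_\Omega\Phi(w)-\int_\Omega\Phi(z)+\varepsilon.\tag{3.15}$$

**Proof.** Both sides are continuous in $(u,z,w)$, uniformly with respect to the admissible $P$ and $\Phi$. So we may assume $u,z,w\in C_c(\Omega)^m$.

Let $C_i$ be the closed cubes of a grid of size $d$ which are contained in $\Omega$, and let $x_i$ be their centers. Let $u_d$ equal $u(x_i)$ in $C_i$ and zero outside these cubes. Define $z_d$ and $w_d$ likewise.

*Step 1: a system of particles.* A particle is a pair $(i,v)$, formed by a site $i$ and a value $v\in\mathbb R^m$. We allow three kinds of moves.

1. *Exchange.* If the convex hull of $C_i\cup C_j$ lies in $\Omega$, replace $(i,v),(j,v')$ by $(i,v+\lambda(v'-v)),(j,v'-\lambda(v'-v))$, where $\lambda=(1-e^{-2s})/2$ and $s>0$. The price is $\kappa s|x_i-x_j|^2$. For $i=j$ we also allow $s=\infty$, at price zero.
2. *Cooling.* Replace $(i,v)$ by $(i,\vartheta v)$, with $\vartheta=0$ in case (S1) and $\vartheta=e^{-1}$ in case (S2). The price is $\gamma_i=\kappa\max_{C_i}\operatorname{dist}(\cdot,\Gamma)^2$.
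3. *Splitting.* Replace two copies of $(i,v)$ by $(i,v+e),(i,v-e)$, with $e\in\mathbb R^m$. The price is $L|e|^2$.

Splitting cannot be performed by conduction. Its price will pay for the error made by omitting it.

Let $Z$ be the vector space over $\mathbb Q$ of finite rational combinations of the masses $\delta_{(i,v)}$ which have total mass zero at each site. The *increment* of a move, that is, its output minus its input, belongs to $Z$. For $\mu\in Z$, let $p(\mu)$ be the infimum of the total price over all representations of $\mu$ as a nonnegative rational combination of increments.

Split two copies of $(i,v)$, cool the second particle, and average the two. This gives two copies of $(i,v')$, where $2v'=(1+\vartheta)v+(1-\vartheta)e$. Since $e$ is arbitrary,

$$0\le p(\delta_{(i,v')}-\delta_{(i,v)})\le C(1+|v|^2+|v'|^2),\qquad\forall v,v'.\tag{3.16}$$

Thus $p$ is finite and sublinear on $Z$. Set $\mu_0=\sum_i\big(\delta_{(i,w(x_i))}-\delta_{(i,z(x_i))}\big)$.

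*Step 2: the discrete entropy.* The Hahn–Banach theorem, whose proof is unchanged for rational scalars, gives a $\mathbb Q$-linear map $\Lambda:Z\to\mathbb R$ with $\Lambda\le p$ and $\Lambda(\mu_0)=p(\mu_0)$. Define $\Phi_i(v)=\Lambda(\delta_{(i,v)}-\delta_{(i,0)})$. Then

$$p(\mu_0)=\sum_i\big(\Phi_i(w(x_i))-\Phi_i(z(x_i))\big),\tag{3.17}$$

and no move increases the sum of the $\Phi_i$ over the particles by more than its price.

Averaging and splitting give

$$0\le\Phi_i(v+e)+\Phi_i(v-e)-2\Phi_i(v)\le L|e|^2.$$

By (3.16), $\Phi_i$ is locally bounded. Hence it is convex, and $\phi_i=\nabla\Phi_i$ exists and is $L$-Lipschitz. Dividing the inequality for an exchange by $s$ and letting $s\to0$, we get

$$(\phi_i(v)-\phi_j(v'))\cdot(v-v')\ge-\kappa|x_i-x_j|^2\tag{3.18}$$

for all the allowed pairs $i,j$. Cooling gives

$$\gamma_i\ge\Phi_i(\vartheta v)-\Phi_i(v)\ge-(1-\vartheta)\phi_i(0)\cdot v-\tfrac L2|v|^2,\qquad\forall v,$$

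so that $|\phi_i(0)|^2\le8L\gamma_i$.

*Step 3: the operator.* Let $\varepsilon'>0$. Clearing denominators, we find an integer $q\ge1$ and a finite list of moves whose increments add up to $q\mu_0$ and whose total price is at most $q(p(\mu_0)+\varepsilon')$. Let $\chi$ be the collection of all their inputs, with multiplicity. Add particles $(i,0)$ to $\chi$ until it has the same number $n_0$ at every site.

For a large integer $R$, start with $\chi$ together with $Rq$ copies of each $(i,z(x_i))$. Each site then has $n=n_0+Rq$ particles. Perform all the moves of the list, each on its own input. The net effect is to replace $q$ copies of each $(i,z(x_i))$ by $(i,w(x_i))$, so the resulting collection again contains $\chi$. After $R$ rounds, we have $\chi$ and $Rq$ copies of each $(i,w(x_i))$.

Call the values used so far *nominal*. Give each particle also a *true* value, initially $u(x_i)$. Exchanges and coolings act on both values, while splittings act only on the nominal ones. Let $D$ be the sum, over the particles, of the squared differences between the two values.

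Exchanges and coolings are linear contractions, so they do not increase $D$. If two particles with differences $a,a'$ (true minus nominal) are split, $D$ changes by $2|e|^2-2e\cdot(a-a')$. We are free to choose which of the two receives $+e$, and we do so in such a way that $D$ increases by at most $2|e|^2$. Consequently,

$$\text{price of exchanges and coolings}+\tfrac L2D_{\rm final}\le\tfrac L2D_{\rm initial}+Rq\,(p(\mu_0)+\varepsilon').\tag{3.19}$$

The exchanges with $s=\infty$ can now be replaced by exchanges with large finite $s$. This changes the final true values as little as we wish.

Cut each $C_i$ into $nk$ equal open slabs orthogonal to the first axis, and assign them cyclically to its $n$ particles. Each particle occupies a set of measure $d^N/n$. The sets of two particles at sites $i,j$ differ by a translation $h$ with $|h-(x_j-x_i)|\le d/k$.

By Lemma 3.2 and the definition of $\mathcal R$, each exchange and each cooling is realized on these sets by a pair of $\mathcal R$. As $k\to\infty$, its price tends to $d^N/n$ times the price of the move. Let $(P,c)$ be the product of these pairs. The values of $Pu_d$ are the final true values.

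The functions formed with the initial and final nominal values differ from $z_d$ and $w_d$ by $O(R^{-1/2})$ in $H$, because $\chi$ does not depend on $R$. Multiply (3.19) by $d^N/n$ and use (3.17) and $Rq\le n$. Choosing successively $\varepsilon'$ small, and $R$, $s$, $k$ large, we obtain

$$c+\frac L2\|Pu_d-w_d\|^2\le\frac L2\|u_d-z_d\|^2+d^N\sum_i\big(\Phi_i(w(x_i))-\Phi_i(z(x_i))\big)+\frac\varepsilon2.\tag{3.20}$$

*Step 4: the limit $d\to0$.* Put $\phi^d(x,v)=\phi_i(v)$ for $x\in C_i$. As in (2.7), inequality (3.18) gives, on every ball compactly contained in $\Omega$ and for small $d$,

$$|\phi^d(x,v)-\phi^d(x',v')|\le L|v-v'|+2\sqrt{\kappa L}\,\big(|x-x'|+\sqrt N\,d\big).$$

By the Arzelà–Ascoli argument, a subsequence converges locally uniformly in $\Omega\times\mathbb R^m$. By Step 2, the limit is the gradient of a $\kappa$-entropy $\Phi$ with the required bounds. The term containing the sum in (3.20) converges to $\int\Phi(w)-\int\Phi(z)$. Taking $d$ small in this subsequence gives (3.15). $\square$

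**Proof of Theorem 3.1(ii).** Let $y\in\mathcal S_M(f)$, extended by zero for $t<0$.

*Step 1: choice of the times.* For $\tau>0$ and $s_0\in(0,1)$, consider the partition $(t_k)$ formed by $0$, $T$ and the points of $\tau(s_0+\mathbb Z)\cap(0,T)$. Set $\bar y=y(t_{k-1})$ in $(t_{k-1},t_k)$. For a.e. $s_0$ all the nodes belong to $\mathcal T$, and

$$\int_0^1\|\bar y-y\|^2_{L^2(0,T;V)}\,ds_0=\int_0^1\!\!\int_0^T\|y(t-s\tau)-y(t)\|_V^2\,dt\,ds\to0\quad\text{as }\tau\to0.$$

We can therefore choose partitions in $\mathcal T$ for which $\bar y\to y$ in $L^2(0,T;V)$.

Let $z$ solve the Dirichlet problem for $\partial_tz-\alpha\Delta z=f$ in each $\Omega\times(t_{k-1},t_k)$, with initial value $y(t_{k-1})$. We claim that

$$z\to y\quad\text{in }L^2(0,T;V)\quad\text{as }\tau\to0.\tag{3.21}$$

Write $z(t)=e^{\alpha(t-t_{k-1})\Delta}\bar y(t)+z^f(t)$. The first term tends to $y$, because the heat semigroup is a strongly continuous semigroup of contractions in $V$. The norm of $z^f$ is at most $C\|f\|_{L^2(0,T;V')}$, and at most $C\sqrt\tau\,\|f\|_{L^2(Q)}$ if $f\in L^2(Q)^m$. By density, $z^f\to0$.

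*Step 2: tracking.* Fix $L>0$. We construct $u$ as in (3.14), by induction. At time $t_k$ we apply Proposition 3.4 to $u(t_k^-)$, $z(t_k^-)$ and $y(t_k)$, with errors whose sum over $k$ is at most $\tau$. This gives $(P_k,c_k)$ and $\Phi_k$.

Since $u-z$ solves the homogeneous heat equation,

$$\|u(t_k^-)-z(t_k^-)\|^2=\|u(t_{k-1})-y(t_{k-1})\|^2-2\alpha\int_{t_{k-1}}^{t_k}\|\nabla(u-z)\|^2dt.$$

From (2.9) for $y$ and the chain rule for $z$, we get

$$\int_\Omega\Phi_k(y(t_k))-\int_\Omega\Phi_k(z(t_k^-))\le\kappa(\sigma(t_k)-\sigma(t_{k-1}))+\int_{t_{k-1}}^{t_k}r_\tau\,dt,$$

where, in $(t_{k-1},t_k)$,

$$r_\tau=\langle f+\alpha\Delta y,\phi_k(y)-\phi_k(z)\rangle+\alpha\langle\Delta(y-z),\phi_k(z)\rangle.$$

By (2.7), the functions equal to $\phi_k(y)$, respectively $\phi_k(z)$, on the $k$th interval are bounded in $L^2(0,T;V)$ independently of $\tau$. Their difference is at most $L|y-z|$ in modulus, so it converges weakly to zero in this space. With (3.21), this gives $\int_0^Tr_\tau\,dt\to0$.

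Summing (3.15) over $k$, we obtain

$$\sum_kc_k+\frac L2\|u(T)-y(T)\|^2+L\alpha\int_0^T\|\nabla(u-z)\|^2dt\le\kappa M+\int_0^Tr_\tau\,dt+\tau,$$

where $\kappa M=0$ if $M=\infty$. Let $\tau\to0$ and then $L\to\infty$. By (3.21) and Lemma 3.3, we find designs whose states converge to $y$ strongly in $Y$, with $\limsup\int_Q\operatorname{tr}B_n\le M$.

*Step 3: the exact constraint.* By the energy estimate for the difference and (2.5), replacing $B$ by $\lambda B$, with $\frac12\le\lambda\le1$, changes the state by at most $C(1-\lambda)$ in $Y$. The constant does not depend on the design. For $M<\infty$, we may thus multiply $B_n$ by factors tending to $1$ and obtain designs in $\mathcal E_M$. $\square$

For a single source, the same set of limits is obtained with only two isotropic materials, one of them scarce and highly conducting.

**Proposition 3.5.** *Assume (S1) or (S2), $m=1$, $0<M<\infty$ and $\alpha<\beta_n\to\infty$. The limits, in the sense (2.10), of the solutions of (1.1) with*

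$$\omega_n\in\mathcal O,\qquad B_n=(\beta_n-\alpha)1_{E_n}I,\qquad E_n\subset Q,\qquad(\beta_n-\alpha)|E_n|\le M$$

*are exactly the elements of $\mathcal S_M(f)$. Each of them can be reached with $y_n(T)\to y(T)$ strongly.*

**Proof.** For $m=1$, taking $\xi=\nabla u$ in (2.8) gives $\nabla u\cdot\nabla\phi(u)\ge-\kappa$. So the proof of Theorem 3.1(i) applies with $\sigma_n(t)=(\beta_n-\alpha)|E_n\cap(\Omega\times(0,t))|$.

For the converse, by Theorem 3.1(ii) and a diagonal argument, it suffices to approximate the state of a design with $\int_Q\operatorname{tr}B<M$. By bounded a.e. approximation, we may assume that $B$ is constant and positive definite on each cell of a finite space-time grid. On each cell choose a constant $c>\operatorname{tr}B$, in such a way that $\int_Qc<M$.

We recall the two-phase closure theorem (see [1,17]). Let $\lambda^-$ and $\lambda^+$ be the harmonic and arithmetic means of $\alpha$ and $\beta$ in given proportions. A symmetric matrix with eigenvalues $\lambda_i\in[\lambda^-,\lambda^+]$ is an $H$-limit of mixtures in these proportions if and only if

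$$\sum_i\frac1{\lambda_i-\alpha}\le\frac1{\lambda^--\alpha}+\frac{N-1}{\lambda^+-\alpha},\qquad\sum_i\frac1{\beta-\lambda_i}\le\frac1{\beta-\lambda^-}+\frac{N-1}{\beta-\lambda^+}.$$

Put $\gamma=\beta-\alpha$ and give $\beta$ the proportion $c/\gamma$. Then $\lambda^+=\alpha+c$, and $\lambda^-\to\alpha$ as $\beta\to\infty$. For large $\beta$, the eigenvalues of $\alpha I+B$ lie in $[\lambda^-,\lambda^+]$ and satisfy the first inequality. The two sides of the second are

$$\frac N\gamma+\frac{\operatorname{tr}B+o(1)}{\gamma^2}\qquad\text{and}\qquad\frac N\gamma+\frac{(N-1)c+o(1)}{\gamma^2},$$

so it also holds.

Thus, for every large $\beta$, the matrix $\alpha I+B$ is an $H$-limit of stationary mixtures on each time interval of the grid, and these mixtures eventually satisfy the volume constraint. The parabolic solutions converge in the sense (2.10) by [15], and strongly at every time by [7, Proposition 3.2]. $\square$

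## 4. Relaxation and existence of solution for optimal design problems

We now consider the control problem

$$\inf\big\{J(y):\ y\text{ is the state of some }(\omega,B)\in\mathcal E_M\big\}.\tag{4.22}$$

Throughout this section we assume (S1) or (S2).

**Theorem 4.1.** *Let $0<M<\infty$, and let $J:Y\to\mathbb R$ be strongly continuous and sequentially lower semicontinuous for (2.10). Then $J$ attains its minimum on $\mathcal S_M(f)$, and this minimum equals (4.22). The minimizers are exactly the limits, in the sense (2.10), of the minimizing sequences of (4.22).*

**Proof.** By Theorem 3.1(ii), the infimum (4.22) is at most $J(y)$ for every $y\in\mathcal S_M(f)$. By Theorem 3.1(i), a minimizing sequence has limit points, and all of them belong to $\mathcal S_M(f)$. At these points $J$ is at most the infimum. Finally, Theorem 3.1(ii) applied to a minimizer provides a minimizing sequence converging to it. $\square$

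**Remark 4.2.** The theorem covers the three types of functionals considered in [7],

$$\int_\Omega|y(T)-y_d|^2dx,\qquad\int_Q|y-y_d|^2dx\,dt,\qquad\int_Q|\nabla(y-y_d)|^2dx\,dt.$$

The third is excluded from the relaxation result of that paper (see [7, Remark 4.4]). Here it needs no corrector term, because the gradients converge strongly in Theorem 3.1(ii).

We finish with the limit problems themselves, adapting [7, Definition 4.2].

**Definition 4.3.** The *closure by homogenization* $C_H(\mathcal E_M)$ is the set of bounded linear maps $S:L^2(0,T;H^{-1}(\Omega))\to L^2(0,T;H^1_0(\Omega))$ for which there is a sequence in $\mathcal E_M$ whose states converge to $Sf$ in $L^2(Q)$, for every $f$.

Let $\mathcal L(t):H^1_0(\Omega)\to H^{-1}(\Omega)$ be a measurable, uniformly bounded family of linear operators with $\langle\mathcal L(t)u,u\rangle\ge0$. We denote by $S_{\mathcal L}$ the solution operator of

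$$\partial_ty-\alpha\Delta y+\mathcal L(t)y=f,\qquad y(0)=0.\tag{4.23}$$

**Theorem 4.4.** *(i) For $0<M\le\infty$, a bounded linear map $S$ belongs to $C_H(\mathcal E_M)$ if and only if, for every $m$ and every $f=(f_1,\dots,f_m)$, the function $(Sf_1,\dots,Sf_m)$, with a suitable final value, belongs to $\mathcal S_M(f)$.*

*(ii) $S_{\mathcal L}\in C_H(\mathcal E_\infty)$ if and only if, for a.e. $t$,*

$$\langle\mathcal L(t)u,\theta(u)\rangle\ge0\tag{4.24}$$

*for all $u\in H^1_0(\Omega)$ and all nondecreasing Lipschitz $\theta:\mathbb R\to\mathbb R$ with $\theta(0)=0$.*

*(iii) If $\mathcal L$ does not depend on $t$ and $0<M<\infty$, then $S_{\mathcal L}\in C_H(\mathcal E_M)$ if and only if $\langle\mathcal Lu,\phi(u)\rangle\ge-M/T$ for all $m$, all $u\in H^1_0(\Omega)^m$ and all $1$-entropies.*

**Proof.** Necessity in (i) follows from Theorem 3.1(i). For sufficiency, take a dense sequence of sources. By Theorem 3.1(ii), there is a design which approximates $S$ within $1/m$ on the first $m$ of them. Estimate (2.5) then gives the convergence for every source.

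For solutions of (4.23), the chain rule turns (2.9) into

$$-\int_s^t\langle\mathcal Ly,\phi(y)\rangle\,dr\le\kappa(\sigma(t)-\sigma(s)).\tag{4.25}$$

For $u\in V$ and $t_0>0$, the function $y=u\min\{t/t_0,1\}$ solves (4.23) for a suitable $f$. Letting $t_0\to0$ gives necessity in (iii). It also gives necessity in (ii), using countable dense families of $u$ and $\theta$. Sufficiency in (iii) follows by taking $\sigma(t)=Mt/T$ and rescaling the entropies.

It remains to deduce from (4.24) that $\langle\mathcal L(t)u,\phi(u)\rangle\ge0$ for every $m$ and every $0$-entropy. We use a classical resolvent argument (see, e.g., [3]). Fix $t$, and for $\varepsilon,h>0$ set $\mathcal L_\varepsilon=\mathcal L(t)-\varepsilon\Delta$ and $R_h=(I+h\mathcal L_\varepsilon)^{-1}$.

Testing the resolvent equation with $\theta(R_hg)$ gives $\int\Theta(R_hg)\le\int\Theta(g)$, where $\Theta(s)=\int_0^s\theta$. Take for $\Theta$ the functions $(s^-)^2$ and $((s-1)^+)^2$, and approximations of $|s|$. We find that $R_h$ is positive, satisfies $R_h1\le1$, and is a contraction in $L^1$.

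A $0$-entropy $\Phi$ is nonnegative and is a countable supremum of affine functions with nonpositive constant terms. Hence $\Phi(R_hg)\le R_h\Phi(g)$, and so $\int\Phi(R_hg)\le\int\Phi(g)$ for all $g\in H$.

If $u\in V$ and $\mathcal L_\varepsilon u\in H$, take $g=u+h\mathcal L_\varepsilon u$, divide by $h$ and let $h\to0$. This gives $\langle\mathcal L_\varepsilon u,\phi(u)\rangle\ge0$. Such $u$ are dense in $V$, so the inequality holds in all of $V$, and we let $\varepsilon\to0$. $\square$

**Remark 4.5.** Let $\Omega$ be convex, $0<s<1$, and consider the regional fractional Laplacian

$$\langle\mathcal Lu,v\rangle=\frac12\int_\Omega\!\int_\Omega\frac{(u(x)-u(x'))(v(x)-v(x'))}{|x-x'|^{N+2s}}\,dx\,dx'.$$

By (2.6) and Theorem 4.4(iii), $S_{\mathcal L}\in C_H(\mathcal E_M)$ for the finite value

$$M=\frac T2\int_\Omega\!\int_\Omega|x-x'|^{2-N-2s}\,dx\,dx'.$$

So the form (1.2) is not preserved under (1.3). For $N=2$, this also shows that the locality theorem of [5] does not extend to time-dependent coefficients, even if they are bounded in $L^1(Q)$.

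**Remark 4.6.** Let $\mathcal Lu=b\cdot\nabla u$, with $b\in L^\infty(\Omega)^N$ divergence free and not identically zero. Then (4.24) holds with equality. Hence advection–diffusion is a limit of pure conduction problems with symmetric coefficients.

However, no finite amount of conductor is enough. For $m=1$ and the entropy (3.11),

$$-\langle\mathcal Lu,\phi(u)\rangle=\int_\Omega b\cdot\nabla\zeta\ \Theta_0(u)\,dx.$$

Choose $\zeta$ and $u$ with $\int(b\cdot\nabla\zeta)\,u>0$, and replace $u$ by $Ru$. Since $\Theta_0(Ru)/R\to u$ in $L^2(\Omega)$, the right-hand side tends to $+\infty$. By Theorem 4.4(iii), $S_{\mathcal L}\notin C_H(\mathcal E_M)$ for every finite $M$.

**Remark 4.7.** Our constructions require coefficients which depend on time and are not uniformly bounded. They do not determine the closure when an upper bound for the conductivity is also prescribed. For $M=\infty$, they describe only the limits which are strong in $L^2(Q)$.

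## References

[1] G. Allaire, *Shape Optimization by the Homogenization Method*, Springer, New York, 2002.

[2] M. Bellieud, G. Bouchitté, Homogenization of elliptic problems in a fiber reinforced structure. Non local effects, Ann. Scuola Norm. Sup. Pisa 26 (1998) 407–436.

[3] Ph. Bénilan, M.G. Crandall, Completely accretive operators, in: *Semigroup Theory and Evolution Equations*, Dekker, New York, 1991, pp. 41–75.

[4] G. Bouchitté, G. Buttazzo, Characterization of optimal shapes and masses through Monge–Kantorovich equation, J. Eur. Math. Soc. 3 (2001) 139–168.

[5] M. Briane, J. Casado-Díaz, Asymptotic behaviour of equicoercive diffusion energies in dimension two, Calc. Var. Partial Differential Equations 29 (2007) 455–479.

[6] G. Buttazzo, J. Casado-Díaz, F. Maestre, Optimization problems for elliptic PDEs, arXiv:2601.01591, 2026.

[7] C. Calvo-Jurado, J. Casado-Díaz, Homogenization of Dirichlet parabolic problems for coefficients and open sets simultaneously variable and applications to optimal design, J. Comput. Appl. Math. 192 (2006) 20–29.

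[8] M. Camar-Eddine, P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, Math. Models Methods Appl. Sci. 12 (2002) 1153–1176.

[9] G. Dal Maso, F. Murat, Asymptotic behaviour and correctors for linear Dirichlet problems with simultaneously varying operators and domains, Ann. Inst. H. Poincaré Anal. Non Linéaire 21 (2004) 445–486.

[10] M. Feinberg, R. Lavine, Thermodynamics based on the Hahn–Banach theorem: the Clausius inequality, Arch. Rational Mech. Anal. 82 (1983) 203–293.

[11] E.J. Kolmes, N.J. Fisch, Recovering Gardner restacking with purely diffusive operations, Phys. Rev. E 102 (2020) 063209.

[12] N.N. Krasovskii, A.I. Subbotin, *Game-Theoretical Control Problems*, Springer, New York, 1988.

[13] E.H. Lieb, J. Yngvason, The physics and mathematics of the second law of thermodynamics, Phys. Rep. 310 (1999) 1–96.

[14] U. Mosco, Composite media and asymptotic Dirichlet forms, J. Funct. Anal. 123 (1994) 368–421.

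[15] S. Spagnolo, Sulla convergenza di soluzioni di equazioni paraboliche ed ellittiche, Ann. Scuola Norm. Sup. Pisa 22 (1968) 571–597.

[16] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965) 423–439.

[17] L. Tartar, Estimations fines des coefficients homogénéisés, in: *Ennio De Giorgi Colloquium*, Pitman, Boston, 1985, pp. 168–187.
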